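# The exact limiting power of audits of algorithmic filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Cen and Shah proposed auditing a social media platform by testing whether its filtered feeds match a sequence of natural feeds. Their main guarantee says that a Hotelling test is asymptotically most powerful among invariant tests when the platform's deviations are i.i.d. We show that this guarantee fails for deviations with mean zero, and we determine what the best audit achieves. Suppose that feeds have $n$ parameters and are observed for $T$ steps. Against arbitrary independent deviations whose Hellinger evidence is at least $\tau(\log T)^{n/4}$, the best worst-case power at level $\epsilon$ converges to $\Phi(\kappa_n\tau-z_\epsilon)$, for an explicit constant $\kappa_n$. One audit attains this limit for every $\tau$. We also find, with its exact constant, the factor by which an audit must lengthen its horizon to match a test that knows the platform's strategy.

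## 1 Introduction

A platform that selects what its users see may depart from what those users have agreed to. Cen and Shah [6] made this concern testable. At each of $T$ steps, a regulator compares a *filtered feed* of $m$ items with a *natural feed* of the same length, and applies Hotelling's test to the differences between their estimated parameters. Proposition 1 of [6] states that, if the true differences are i.i.d., this audit is uniformly most powerful among invariant tests as $m,T\to\infty$.

However, Hotelling's test looks for a nonzero average deviation. A platform can push content in different directions on different days, or intervene only rarely. Moreover, every consistent test has limiting power one against a fixed violation, so fixed violations cannot tell good audits apart.

This leaves three questions: (a) How much power can an audit guarantee against all patterns of deviation? (b) Which patterns are hardest to detect? (c) What does it cost not to know the pattern?

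**Evidence.** We measure a violation by its *evidence*, which is $T$ times a squared Hellinger distance. For i.i.d. deviations, this quantity determines whether a regulator who knows the platform's strategy can detect it.

**Contributions.** Our results are as follows.

1. We find the limiting maximin power over all tests, and an audit that attains it (Theorem 1). The deviations need not be identically distributed, and no moment, sign or sparsity condition is imposed. The audit also satisfies the inequality claimed in [6], against every competitor (Corollary 2).
2. We exhibit an asymptotically least favorable strategy for the platform (Proposition 4).
3. We prove a sharp form of uniform optimality. The audit matches tests tailored to the platform's strategy once its horizon is longer by a factor $p^*(\log T)^{n/4}$, and no audit can lower the explicit constant $p^*$ (Theorem 5).

The underlying statistical problem is to test a standard Gaussian against all Gaussian location mixtures. The closest guarantees that we know of are those of Jiang and Zhang [13, 14]. They concern $n=1$ and require evidence at least of order $\sqrt{\log T}$. We know of no earlier result giving the limiting power against this class. Related work and proofs appear in the Appendix.

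## 2 Problem statement

We use the feed model of [6]. At step $t\in[T]$, the feeds $Z_F^{(t)}$ and $Z_N^{(t)}$ each contain $m$ items, drawn from $p(\cdot;\theta_F^{(t)})$ and $p(\cdot;\theta_N^{(t)})$. Given the parameters, all items are independent. The parameter set $\Theta\subset\mathbb R^n$ is open, and $n$ is fixed. The regulator tests
$$H_0:\theta_F^{(1:T)}=\theta_N^{(1:T)}\qquad\text{against}\qquad H_1:\theta_F^{(1:T)}\ne\theta_N^{(1:T)}.$$

We assume the usual conditions for efficiency of the maximum likelihood estimator $\tilde\theta$. The family is differentiable in quadratic mean with score $\dot\ell_\theta$, the Fisher information $I(\theta)$ is continuous and positive-definite, and under $\theta$,
$$\sqrt m(\tilde\theta-\theta)=I(\theta)^{-1}m^{-1/2}\textstyle\sum_i\dot\ell_\theta(z_i)+o_P(1).$$
The *standardized difference* at step $t$ is
$$X_t=\sqrt{m/2}\;I\big(\tilde\theta(Z_N^{(t)})\big)^{1/2}\big(\tilde\theta(Z_F^{(t)})-\tilde\theta(Z_N^{(t)})\big).$$

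**Scenarios.** The difficult violations occur on the scale $m^{-1/2}$, so we write
$$\theta_F^{(t)}=\theta_t+\frac{I(\theta_t)^{-1/2}(b_t+h_t)}{\sqrt{2m}},\qquad \theta_N^{(t)}=\theta_t+\frac{I(\theta_t)^{-1/2}(b_t-h_t)}{\sqrt{2m}}.$$
If either value leaves $\Theta$, both are replaced by $\theta_t$. A *scenario* consists of an arbitrary deterministic *path* $\theta_1,\dots,\theta_T$ and independent random pairs $(b_t,h_t)$, which may be constant. We call $h_t$ the *deviation* and $b_t$ the *common shift*. Null scenarios have $h_t\equiv0$.

The regulator may know a cap $|h_t|\le r$, where $r=r_T\to\infty$. The main case is $r=\infty$, which means no cap.

**Regulator's objective.** Let $\varphi$ be the $\mathcal N(0,I_n)$ density, and let $d_H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. Let $G$ be the average of the laws of $h_1,\dots,h_T$. The *evidence* of a scenario is
$$\mathcal E=T\,d_H^2(f,\varphi),\qquad f=G*\varphi .$$
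As $m\to\infty$, the standardized differences follow the *Gaussian model*, in which $X_t$ is $h_t$ plus independent $\mathcal N(0,I_n)$ noise (Lemma 6). For i.i.d. deviations in this model, the total variation distance from the null lies between $1-e^{-\mathcal E/2}$ and $\sqrt{\mathcal E}$.

As in the proof in [6], we send $m\to\infty$ before $T\to\infty$. A test has *level* $\epsilon\in(0,1)$ if the $\limsup_m$ of its rejection probability is at most $\epsilon$ in every null scenario. Its *power* in a scenario is the $\liminf_m$ of that probability.

**Definition 1.** The regulator seeks a level-$\epsilon$ test that maximizes the smallest power over all scenarios with at least a given amount of evidence.

Earlier audits are far from meeting this objective.

**Example.** Take the family $\mathcal N(\theta,I_n)$, with differences $\theta_F^{(t)}-\theta_N^{(t)}$ i.i.d. $\mathcal N(0,I_n)$. The estimated differences are i.i.d. $\mathcal N(0,(1+2/m)I_n)$. Hotelling's statistic is scale-free, so the audit of [6] rejects with probability exactly $\epsilon$ for all $m$ and all $T>n$. The likelihood ratio test, which thresholds $\sum_t|X_t|^2$, is unchanged by reparametrization and has power tending to one. Thus Proposition 1 of [6], with invariance read as invariance under reparametrization, fails as stated.

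**Example.** The later audit [7] uses one Wald statistic per pair of feeds, asymptotically $|X_t|^2$. In the Gaussian model, let $h_t\equiv h$ with $|h|=o(T^{-1/4})$. Then $\mathcal E\sim T|h|^2/4$, which can be any sequence that is $o(\sqrt T)$. The norms $|X_t|$ have the same law as if the deviations had independent random signs. That alternative has $\chi^2$-divergence $\cosh(|h|^2)^T-1\to0$ from the null, so no test based on these norms detects the violation.

**Our approach.** After rescaling, a violation becomes a nonnegative mixture of Gaussian bumps of unit width, up to a small error. A sharp inequality for such mixtures (Lemma 7) identifies both the best audit and the best evasion.

## 3 Regulatory framework

### 3.1 Regulatory procedure

Let $\Phi$ be the standard normal distribution function and $z_\epsilon=\Phi^{-1}(1-\epsilon)$. Let $B_s$ be the closed ball of radius $s$ about the origin. For a set, $|\cdot|$ denotes volume. Define
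$$\gamma_n=\min_{s>0}\frac1{s^2}\sum_{j\ge1}\frac{s^j}{j!\,j^{n/2}},\qquad \kappa_n=\sqrt{2^{n+4}\,\Gamma(1+n/2)\,\gamma_n},\qquad \Lambda=\min\{\log T,\,2r^2\}^{n/4}.$$
Choose $a>0$ such that $s=a^2$ attains the minimum, and put $A=(8\pi)^{n/2}\gamma_n$. For example, $\kappa_1\approx5.76$.

For large $T$, the procedure uses the quantities
$$\bar R=\sqrt{2\log T-\log\log T},\qquad R=\min\{\bar R,\,2r+\sqrt r\},$$
$$\rho=\log R,\qquad \lambda=\rho^{3/4},\qquad D=R^{n/2-1/8},\qquad \eta=R^{-n-1}.$$
For a bounded function $\zeta$, write $\mathbb G[\zeta]=T^{-1/2}\sum_t\big(\zeta(X_t)-\int\zeta\varphi\big)$.

**Main statistic.** For $y$ in the grid $\mathcal Y=\eta\mathbb Z^n\cap B_{R-\rho}$, let
$$\zeta_y(x)=e^{\langle x,y\rangle/2-|y|^2/4}\,\mathbf 1\{|x|\le R-1\},\qquad U(y)=\mathbb G[\zeta_y].$$
Thus $U(y)$ is a truncated score for occasional deviations equal to $y/2$. Set
$$S=\frac{\eta^n}{\sigma_R}\sum_{y\in\mathcal Y}\big(e^{aU(y)-a^2/2}-1\big),\qquad \sigma_R=a^2\sqrt{A|B_R|}.$$

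**Screens.** Partition the unit sphere into the Voronoi cells of a maximal $1/R$-separated set. For each such cell $C$ and each integer $0\le i\le i_*:=\lceil2\sqrt{\rho R}\rceil$, form the *shell cell*
$$\{x:\ i^2\le R(R-|x|)<(i+1)^2,\ x/|x|\in C\},$$
and call $i$ its *layer*. List the shell cells as $Q_1,\dots,Q_J$. Let $\psi_j=\mathbf 1_{Q_j}/\sqrt{|Q_j|\varphi}$ and
$$Y_j=\mathbb G[\psi_j],\qquad V=\mathbb G\big[(1,x)e^{-|x|^2/2}\big]\in\mathbb R^{n+1},\qquad N=\#\{t:|X_t|>R-4/R\}.$$
Write $\mathbb P_0,\mathbb E_0$ for the null Gaussian model. The five *screens* are the following events:

- (S1) $|V|>\lambda$.
- (S2) $\max_{y\in\mathcal Y}U(y)>\lambda$.
- (S3) $R=\bar R$ and $|Y|^2>J+D$.
- (S4) $R=\bar R$ and $N>\mathbb E_0N+D$.
- (S5) $\max_t|X_t|>2\bar R$.

> **Algorithm 1.**
> **Input:** level $\epsilon$, cap $r$, and the $T$ pairs of feeds.
> 1. Compute $X_1,\dots,X_T$.
> 2. Set $S^*=\infty$ if a screen fires, and $S^*=S$ otherwise.
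> 3. Let $q_T$ be the least $q\in(-\infty,\infty]$ with $\mathbb P_0(S^*>q)\le\epsilon$.
> 4. Return $H_1$ if $S^*>q_T$, and $H_0$ otherwise.

The threshold depends on neither the model family nor the path.

### 3.2 Statistical guarantees of regulation

**Theorem 1.** Fix $\epsilon\in(0,1)$ and $\tau>0$, and let $T\to\infty$.

(a) Algorithm 1 has level $\epsilon$, and $q_T\to z_\epsilon$.

(b) Uniformly over scenarios with $\mathcal E\ge\tau\Lambda$, its power is at least
$$\Phi(\kappa_n\tau-z_\epsilon)-o(1).$$

(c) For every level-$\epsilon$ test and every path, there is a scenario with that path, i.i.d. deviations and $\mathcal E\ge\tau\Lambda$ in which the test has power at most
$$\Phi(\kappa_n\tau-z_\epsilon)+o(1).$$

Algorithm 1 does not depend on $\tau$, so it attains the whole optimal power curve at once. The competitors in (c) need no invariance, and they may know the path.

The next result covers the fixed violations considered in [6].

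**Corollary 2.** For all large $T$ and all fixed $\theta_F^{(1:T)}\ne\theta_N^{(1:T)}$, Algorithm 1 rejects with probability tending to one as $m\to\infty$. Its limiting power is therefore at least that of every other test.

For Gaussian feeds, the order of limits plays no role.

**Corollary 3.** For the family $\mathcal N(\theta,I_n)$, Theorem 1 holds for the actual rejection probabilities at any feed length $m=m_T\ge1$. If $|\theta_F^{(t)}-\theta_N^{(t)}|\le\delta$ for a known fixed $\delta$, and $m,T\to\infty$ at any relative rate, it holds with $\Lambda=\min\{\log T,\,m\delta^2\}^{n/4}$.

## 4 Effect of regulation on the feed

We now describe a strategy that hides a given amount of evidence as well as possible. Fix $\tau>0$, and define $\ell$ by $\ell^n=a^2|B_R|/(4\tau\Lambda)$. Consider the $K$ cubes of the lattice $\ell\mathbb Z^n$ that lie in the ball of radius $\min\{2r,R-6\rho\}$. Independently for each $i\le K$, draw $y_i$ uniformly from the cube of side $\ell-2\rho$ concentric with the $i$th cube. Then use $b_t\equiv0$ and i.i.d. deviations with law
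$$G=\Big(1-\sum_iw_i\Big)\delta_0+\sum_iw_i\,\delta_{y_i/2},\qquad w_i=\frac{a\,e^{-|y_i|^2/8}}{\sqrt T}.\tag{1}$$

**Proposition 4.** Uniformly over the draw, $\mathcal E=(\tau+o(1))\Lambda$. For every path and every level-$\epsilon$ test, the power averaged over the draw is at most $\Phi(\kappa_n\tau-z_\epsilon)+o(1)$.

This platform complies at almost every step. It spreads its rare interventions over $K\sim4\tau\Lambda/a^2$ well-separated deviations, each carrying evidence close to $a^2/4$. To hide more, it adds new kinds of intervention and leaves the evidence carried by each kind unchanged.

## 5 The cost of regulation

We measure the regulator's cost in observation time. Call a test *shift-invariant* if its power is unchanged when every $b_t$ is replaced by zero. Fix a target power $\beta\in(\epsilon,1)$, and for $p>0$ put
$$T_0=\Big\lfloor\frac{T}{p\Lambda}\Big\rfloor,\qquad p^*=\frac{4}{\kappa_n\,\big(z_\epsilon+\Phi^{-1}(\beta)\big)}.$$

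**Definition 2.** A sequence of scenarios with i.i.d. deviations is *$p$-detectable* if some shift-invariant level-$\epsilon$ tests that see only the first $T_0$ steps have $\liminf_T$ power at least $\beta$. These tests may depend on the scenarios.

**Theorem 5.**

(a) Algorithm 1 has $\liminf_T$ power at least $\beta$ on every $p^*$-detectable sequence.

(b) If $p<p^*$, every sequence of level-$\epsilon$ tests on $T$ steps has $\limsup_T$ power below $\beta$ on some $p$-detectable sequence.

Thus no audit is uniformly most powerful against these competitors. Algorithm 1 is uniformly most powerful up to a factor $p^*\Lambda$ in the horizon, and that factor is optimal. For scenarios with $b_t\equiv0$, part (a) holds against all tests, whether shift-invariant or not.

## 6 Conclusion

We have determined the best limiting power of an audit, a least favorable strategy, and the cost of not knowing that strategy. The results assume a fixed dimension and independent deviations. Outside the Gaussian family, they take $m\to\infty$ first. Theorem 5 assumes that the standardized deviations are i.i.d., which agrees with the assumption in [6] when the Fisher information is constant along the path. Theorem 1 has no such restriction.

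## Broader impact

Our examples show that passing an audit of averages says little about interventions that cancel over time. Our limits are approached on the scale of $\log T$, however, so the constants should not be used as power estimates at practical horizons.

# Appendix

## A Related work

The successors [7, 8] of [6] test one pair of feeds at a time. The optimality statement in Theorem 1 of [7] is for a one-dimensional parameter. Huleihel and Refael [11] give sample complexity guarantees for tolerant audits of finite Markov chains, which is a different model.

For Gaussian mixtures, the closest work is by Jiang and Zhang [13, 14]. Measuring separation through the Hellinger distance of the average marginal density comes from [13]. They prove that the nonparametric likelihood ratio test succeeds once the evidence exceeds a bound on its null growth rate, and they show that this rate is at least of order $\sqrt{\log T}$. For $n=1$, Theorem 1 needs only order $(\log T)^{1/4}$ and gives the exact power. Donoho and Jin [9] and Cai and Wu [5] show that higher criticism attains the optimal exponents of $T$ for sparse mixtures. Those exponents do not resolve logarithmic factors.

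Several ingredients are borrowed. The Gaussian score field is familiar from two-component mixtures [3, 10]. Averaging exponentiated scores follows Andrews and Ploberger [2]. Deriving sharp constants from an extremal problem over sparse priors follows Ingster and Suslina [12]. That the squared testing radius of an orthant grows as the square root of its dimension is known; see [18]. The comparison in Section 5 is modeled on competitive testing [1]. Our main technical steps are the inequality in Lemma 7 and the reduction of arbitrary mixing laws to it in Lemmas 8 and 9.

## B Proofs for Section 3

### B.1 Preliminaries

**Lemma 6.** Fix $T$ and a path.

(i) If a test is a Lebesgue-almost-everywhere continuous function of $X_{1:T}$, its rejection probability converges in every scenario to its value in the Gaussian model.

(ii) For every level-$\epsilon$ test, there is a level-$\epsilon$ test in the Gaussian model that has at least its power in every scenario with this path and $b_t\equiv0$.

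*Proof.* Work under $b=h=0$. Let $s_F^t,s_N^t$ be the score sums of the two feeds, normalized to have identity covariance. By assumption, $X_t=(s_F^t-s_N^t)/\sqrt2+o_P(1)$. By local asymptotic normality [17, Theorem 7.2], the log likelihood ratio of fixed $(b,h)$ is
$$\sum_t\Big(\langle h_t,X_t\rangle+\Big\langle b_t,\frac{s_F^t+s_N^t}{\sqrt2}\Big\rangle-\frac{|h_t|^2+|b_t|^2}2\Big)+o_P(1).$$
Le Cam's third lemma [17, Theorem 6.6] gives $X_{1:T}\Rightarrow\bigotimes_t\mathcal N(h_t,I_n)$ under $(b,h)$. Dominated convergence over $(b,h)$ proves (i).

For (ii), let $\phi_m\in[0,1]$ be the test. Choose a subsequence along which $(\phi_m,X_{1:T})\Rightarrow(\phi,X)$ under $b=h=0$. By the same lemma, for every $h$ the rejection probability under $(0,h)$ converges along this subsequence to
$$\mathbb E\big[\phi\, e^{\sum_t(\langle h_t,X_t\rangle-|h_t|^2/2)}\big].$$
This is the Gaussian rejection probability of the test $\mathbb E[\phi\mid X]$. Integrating over $h$ proves (ii). □

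From now on we work in the Gaussian model. Limits are taken along arbitrary sequences of scenarios, so the conclusions are uniform. Implicit constants depend only on $n$ and, where it appears, $\tau$. A quantity is *negligible* if it is $O(R^{-s})$ for every $s$. Examples are $e^{-CR}$ and $e^{-C\rho^2}$ for $C>0$. We write $\|\cdot\|$ for the $L^2(\mathbb R^n)$ norm and $\xi$ for a standard normal variable.

We use three known facts.

**(F1)** *Yurinskii's coupling* [16, Chapter 10]. Let $\xi_t$ be independent centered vectors in $\mathbb R^d$. If $d\,\delta^{-3}\sum_t\mathbb E|\xi_t|^3\to0$, then $\sum_t\xi_t$ can be coupled to a centered Gaussian vector of the same covariance so that their distance is at most $3\delta$ with probability tending to one.

**(F2)** *Breuer–Major theorem* [4], in the continuous form stated in [15]. Let $W$ be a centered stationary Gaussian field on $\mathbb R^n$ with unit variance and continuous integrable covariance. If $\mathbb E\chi(\xi)=0$ and $\mathbb E\chi(\xi)^2<\infty$, then
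$$|B_R|^{-1/2}\int_{B_R}\chi(W(y))\,dy\Rightarrow\mathcal N\Big(0,\int\mathrm{Cov}\big(\chi(W(0)),\chi(W(y))\big)\,dy\Big).$$

**(F3)** If likelihood ratios converge in law under the null to $e^{\sigma\xi-\sigma^2/2}$, with $\sigma\ge0$, then the best power at level $\epsilon$ tends to $\Phi(\sigma-z_\epsilon)$. This follows from the Neyman–Pearson lemma and Le Cam's lemmas [17, Chapter 6].

**Decomposition.** Put $k=\sqrt\varphi$ and $c(x)=e^{-|x|^2/8}$. Completing squares gives
$$k(x-y)k(x-z)=c(y-z)\,\varphi\Big(x-\frac{y+z}2\Big),\qquad \frac{\varphi(x-h)}{k(x)}=e^{|h|^2/2}k(x-2h).\tag{2}$$
On $B_{R-1}$ we have $\zeta_y=k(\cdot-y)/k$. Since $T\varphi(x)\asymp\bar R\,e^{(\bar R^2-|x|^2)/2}$,
$$\sqrt T\,k\gtrsim e^{R/2}\ \text{ on }B_{R-1},\qquad \sup\zeta_y\lesssim\sqrt T\,e^{-R/2}.\tag{3}$$
Since $R^2\sim2\min\{\log T,2r^2\}$,
$$\Lambda\asymp R^{n/2},\qquad 16A\Lambda^2/|B_R|\to\kappa_n^2.\tag{4}$$

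Split $f=f_0+f_1+f_2$ by restricting $G$ to $|h|\le1$, to $1<|h|\le R/2-\rho$, and to $|h|>R/2-\rho$. Define
$$g_0=\sqrt T(f_0-\varphi)/k,\qquad g_i=\sqrt Tf_i/k\quad(i=1,2).$$
By (2), $g_i=\mu_i*k$ for nonnegative measures $\mu_1$ on $B_{R-2\rho}$ and $\mu_2$ on its complement. If $R<\bar R$, the cap forces $f_2=0$ for large $T$.

We have $\mathbb E\,\mathbb G[\zeta]=\int\zeta k\,(g_0+g_1+g_2)$. Accordingly, write
$$\mathbb EU(y)=u_0(y)+u_+(y),\qquad \mathbb EY_j=e_j^0+e_j^+.$$
The first terms come from $g_0$. The second terms come from $g_1+g_2$ and are nonnegative.

Call a scenario *quiet* if
$$|\mathbb EV|\le2\lambda,\qquad \max_{\mathcal Y}\mathbb EU\le2\lambda,$$
and, when $R=\bar R$, also
$$|\mathbb EY|^2\le2D,\qquad \mathbb EN-\mathbb E_0N\le2D.$$
The null is quiet.

### B.2 The extremal inequality

Let
$$\Psi(s)=\int(e^{sc}-1)=\sum_{j\ge1}\frac{s^j}{j!}\Big(\frac{8\pi}j\Big)^{n/2}.$$
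By definition, $\Psi(s)\ge As^2$, with equality at $s=a^2$.

**Lemma 7.** Every finite nonnegative measure $\nu$ satisfies $\int(e^{\nu*c}-1)\ge A\|\nu*k\|^2$. Equality holds for $\nu=a^2\delta_0$.

*Proof.* Assume $\nu\ne0$ and put $v=\nu*c$. For points $y_1,\dots,y_j$ with mean $\bar y$,
$$\int\prod_{i=1}^jc(x-y_i)\,dx=\Big(\frac{8\pi}j\Big)^{n/2}e^{-\sum_i|y_i-\bar y|^2/8}\ge\Big(\frac{8\pi}j\Big)^{n/2}\prod_{i=2}^jc(y_i-y_1),$$
because the mean minimizes the sum of squared distances. Integrating against $\nu^{\otimes j}$ gives $\int v^j\,dx\ge(8\pi/j)^{n/2}\int v^{j-1}d\nu$. Divide by $j!$ and sum over $j\ge1$:
$$\int(e^v-1)\,dx\ge\int\frac{\Psi(v)}v\,d\nu\ge A\int v\,d\nu=A\|\nu*k\|^2.$$
The last step uses (2). For $\nu=a^2\delta_0$, both sides equal $\Psi(a^2)$. □

### B.3 The screens

**Lemma 8.** Under the null, some screen fires with probability $o(1)$. Along scenarios that are not quiet, some screen fires with probability $1-o(1)$.

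*Proof.* By passing to subsequences, we may assume that the first condition of quietness to fail is always the same.

*Screen (S1).* The coordinates of $V$ have bounded variance and $\lambda\to\infty$. Chebyshev's inequality handles both the null and the case $|\mathbb EV|>2\lambda$.

For the rest of the proof, assume $|\mathbb EV|\le2\lambda$. A Gaussian integral gives
$$\mathbb EV=2^{-n/2}\sqrt T\int\big(e^{-|h|^2/4}-1,\ \tfrac12he^{-|h|^2/4}\big)\,dG(h).$$
The first coordinate gives $\sqrt T\int\min\{|h|^2,1\}\,dG\lesssim\lambda$. Because $|he^{-|h|^2/4}-h\mathbf 1_{|h|\le1}|\lesssim\min\{|h|^2,1\}$, the other coordinates give $\sqrt T\,|\int_{|h|\le1}h\,dG|\lesssim\lambda$. For $|h|\le1$, Taylor's theorem gives
$$|e^{\langle h,x\rangle-|h|^2/2}-1-\langle h,x\rangle|\lesssim|h|^2e^{2|x|}.$$
Integrating this against $G$, and then convolving the resulting bound on $g_0$ with $k$, yields
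$$\sqrt T\,G(|h|>1)\lesssim\lambda,\qquad |g_0(x)|\lesssim\lambda e^{-|x|^2/5},\qquad |u_0(y)|\lesssim\lambda e^{-|y|^2/9}.\tag{5}$$

*Screen (S2).* By (3) and (5), for all $y,y'$,
$$\int\zeta_y\zeta_{y'}|f-\varphi|\lesssim e^{-R/2}\big(u_+(y)+\lambda\big).\tag{6}$$
Also $\int\zeta_y^2\varphi\le1$. If $\mathbb EU(y)>2\lambda$, it follows that $\mathrm{Var}\,U(y)\lesssim\mathbb EU(y)$, and Chebyshev's inequality applies. Under the null, Bernstein's inequality and (3) give $\mathbb P_0(U(y)>\lambda)\le e^{-\lambda^2/3}$. A union bound suffices, since $\#\mathcal Y=e^{O(\rho)}$ and $\lambda^2=\rho^{3/2}$.

*Screen (S3).* Here $R=\bar R$. A cell in layer $i$ has volume of order $(i+1)/R$, and $T\varphi\gtrsim R$ on $B_R$. Hence $\sup\psi_j\lesssim\sqrt T$. Moreover,
$$J\lesssim R^{n-1/2}\sqrt\rho=o(D^2).$$
The cells lie outside $B_{R-5\rho}$, so $g_0$ is negligible on them and so is the vector $e^0$. Therefore
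$$d_j:=\int\psi_j^2f\le1+\sup\psi_j\int\psi_j|f-\varphi|\lesssim1+e_j^+.$$
Conditioning on $h_t$ and keeping only $|h_t|\le1$ gives
$$\mathrm{Var}\,Y_j\ge\int\psi_j^2f_0-\sup_{|h|\le1}\Big(\int\psi_j\,\varphi(\cdot-h)\Big)^2.$$
By (2) and (5), the right side is $1$ up to a negligible error. Thus $\mathbb E|Y|^2\ge J+|e|^2-o(1)$, where $e=\mathbb EY$.

Write $Y=e+\sum_t\xi_t$ with independent centered $\xi_t$. The cells are disjoint, so $\Sigma:=\mathrm{Cov}(Y)\preceq\mathrm{diag}(d_j)$ and
$$\sum_t\mathbb E|\xi_t|^4\le\frac{16}T\sum_j\int\psi_j^4f\lesssim\sum_jd_j.$$
Expanding $|Y|^2$ into linear, diagonal and off-diagonal terms in the $\xi_t$ gives
$$\mathrm{Var}|Y|^2\lesssim e^\top\Sigma e+\sum_t\mathbb E|\xi_t|^4+\mathrm{tr}\,\Sigma^2\lesssim J+|e|^2+|e|^3.$$
If $|e|^2>2D$, this is $o(|e|^4)$, so (S3) fires with probability $1-o(1)$. Under the null, $|Y|^2$ has mean at most $J$ and variance $O(J)=o(D^2)$.

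*Screen (S4).* Again $R=\bar R$. Let $\mathcal O=\{|x|>R-4/R\}$. Gaussian tail bounds give $\mathbb E_0N\lesssim R^{n-1}=o(D^2)$. Since $\mathrm{Var}\,N\le\mathbb EN$, Chebyshev's inequality handles both the null and the case $\mathbb EN-\mathbb E_0N>2D$.

*Screen (S5).* Its null probability is at most $T\,\mathbb P_0(|X_1|>2\bar R)\to0$. □

### B.4 Quiet scenarios

Put $w=\int f_1$ and $f^\circ=(1-w)\varphi+f_1$. Let
$$g^\circ=\sqrt T(f^\circ-\varphi)/k=g_1-\sqrt T\,w\,k.$$

**Lemma 9.** Along quiet scenarios, the following hold.

(i) Uniformly over $y\in\mathcal Y$ and $|y'-y|\le\sqrt n\,\eta$,
$$(1-o(1))(\mu_1*c)(y')\le u_+(y)\lesssim\lambda.$$
The total mass of $\mu_1$ is $O(\lambda R^n)$.

(ii) $T\,d_H^2(f,f^\circ)=o(\Lambda)$.

(iii) Both $\sup_{B_{R-1}}|f^\circ/\varphi-1|$ and $\int_{B_{R-1}^c}(g^\circ)^2$ are negligible. Moreover, $\|g^\circ\|=\|g_1\|+O(\lambda)$ and
$$\sqrt{\mathcal E}=\big(\tfrac12+o(1)\big)\|g_1\|+o(\sqrt\Lambda).\tag{7}$$

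*Proof.* (i) The upper bound follows from quietness and (5). For $z\in B_{R-2\rho}$, the midpoint $(y+z)/2$ lies in $B_{R-\rho}$. By (2),
$$\int_{B_{R-1}}k(x-y)k(x-z)\,dx=(1-o(1))\,c(y-z).$$
Also $c(y-z)/c(y'-z)=1+O(R\eta)$. Integrating against $\mu_1$ gives the lower bound. It follows that every unit ball centered in $B_{R-2\rho}$ has $\mu_1$-mass $O(\lambda)$, which bounds the total mass.

(ii) We first show that
$$T\,d_H^2(\varphi+f_2,\varphi)\le\int_{\mathcal O^c}g_2^2+T\int_{\mathcal O}f_2\lesssim D.\tag{8}$$
We may assume $R=\bar R$, since otherwise $f_2=0$. The first inequality holds because $(\sqrt{\varphi+f_2}-\sqrt\varphi)^2\le\min\{f_2^2/\varphi,f_2\}$.

On $\mathcal O$ we have $\sqrt Tk\lesssim\sqrt R$, so (5) makes $T\int_{\mathcal O}|f_0-\varphi|$ negligible. Quietness then gives $T\int_{\mathcal O}f_2\le2D+o(1)$. Quietness also gives $|e^+|^2\lesssim D$, so it remains to prove $\int_{\mathcal O^c}g_2^2\lesssim|e^+|^2$.

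Since $k(x+v)+k(x-v)\ge2e^{-|v|^2/4}k(x)$, every set $E=-E\subset B_2$ of positive volume satisfies
$$g_2(x)\lesssim|E|^{-1}\int_{x+E}g_2.\tag{9}$$

Suppose that $x\in Q_j$ lies in layer $i$, where $2\le i<i_*$. Take
$$E=\{sx/|x|+v:\ |s|\le i/R,\ v\perp x,\ |v|\le1\}.$$
Every $x'\in x+E$ satisfies
$$(i-1)^2\le i^2-i-1\le R(R-|x'|)<(i+1)^2+i<(i+2)^2,$$
and its direction is within $O(1/R)$ of that of $x$. Hence $x+E$ is covered by the cells in layers $i-1,i,i+1$ whose directions are within $O(1/R)$ of those of $Q_j$. Call these the neighbors of $Q_j$. Their volumes are all comparable to $|E|\asymp i/R$, so (9) gives
$$\int_{Q_j}g_2^2\lesssim\sum_{j'\text{ neighbor of }j}(e_{j'}^+)^2.$$
Here we used that each cell has $O(1)$ neighbors. Each cell is also a neighbor of $O(1)$ cells. Summing over $j$ gives $\int_{\mathcal O^c\setminus B_{R-4\rho}}g_2^2\lesssim|e^+|^2$.

For the remaining ball, put $P=\int_{B_{R-3\rho}}g_2$, which is finite. Inequality (9) with $E=B_1$ gives $g_2\lesssim P$ on $B_{R-4\rho}$, so $\int_{B_{R-4\rho}}g_2^2\lesssim P^2$. If $|y|>R-2\rho$ and $x\in B_{R-3\rho}$, then $x'=x+\rho y/|y|$ lies in $B_R$ and satisfies $|x'-y|^2\le|x-y|^2-\rho^2$. Integrating over $x$ and then against $\mu_2$ gives
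$$e^{\rho^2/4}P\le\int_{B_R}g_2\le P+\sum_j\sqrt{|Q_j|}\,e_j^+\le P+|B_R|^{1/2}|e^+|.$$
Thus $P\lesssim|e^+|$, which proves (8).

On nonnegative functions, $d_H$ obeys the triangle inequality and does not increase when the same nonnegative function is added to both arguments. Therefore
$$d_H(f,f^\circ)\le d_H(f_0,\varphi)+d_H(\varphi+f_2,\varphi)+w.$$
Since $\sqrt T\,d_H(f_0,\varphi)\le\|g_0\|$, the bounds (5) and (8) give $T\,d_H^2(f,f^\circ)\lesssim\lambda^2+D=o(\Lambda)$.

(iii) By (i) and (5), $\sup|g^\circ|\lesssim\lambda R^n$. By (3), $f^\circ/\varphi-1=g^\circ/(\sqrt Tk)$ is then negligible on $B_{R-1}$. The integral of $(g^\circ)^2$ outside $B_{R-1}$ is negligible because $\mu_1$ has polynomial mass and is supported in $B_{R-2\rho}$. The comparison of norms follows from (5). Finally,
$$T\big(\sqrt{f^\circ}-\sqrt\varphi\big)^2=\frac{(g^\circ)^2}{\big(1+\sqrt{f^\circ/\varphi}\big)^2}.$$
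Integrating gives $T\,d_H^2(f^\circ,\varphi)=(\frac14+o(1))\|g^\circ\|^2+o(1)$. Together with (ii), this proves (7). □

### B.5 The main statistic

**Lemma 10.** Under the null, $S^*\Rightarrow\mathcal N(0,1)$. If $\liminf\mathcal E/\Lambda\ge\tau>0$, then $\liminf\mathbb P(S^*>q)\ge\Phi(\kappa_n\tau-q)$ for every real $q$.

*Proof.* By Lemma 8 and the inequality $S^*\ge S$, it suffices to prove both claims for $S$ along quiet scenarios. Let $\mathcal Y^\circ=\mathcal Y\setminus B_\rho$, and let $W$ be a centered stationary Gaussian field with covariance $c$.

*Step 1: Gaussian approximation.* Let $y,y'\in\mathcal Y^\circ$. By (2), (6) and Lemma 9(i), the integral $\int\zeta_y\zeta_{y'}f$ differs negligibly from $c(y-y')$.

Split $\mathbb E\zeta_y(X_t)$ according to whether $|h_t|\le1$. The first part is at most $\sup_{|h|\le1}e^{|h|^2/2}c(y-2h)$, which is negligible. The second part is at most $\sup\zeta_y$, and its average over $t$ is $u_+(y)/\sqrt T$. By (3), $T^{-1}\sum_t(\mathbb E\zeta_y(X_t))^2$ is therefore negligible. By Cauchy–Schwarz, $\mathrm{Cov}(U(y),U(y'))-c(y-y')$ is negligible, uniformly in $y,y'$.

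The vector $(U(y))_{y\in\mathcal Y^\circ}$ has dimension $d=R^{O(1)}$. By (3), its centered summands satisfy $\sum_t\mathbb E|\xi_t|^3\lesssim d^{3/2}e^{-R/2}$. Apply (F1) with $\delta=e^{-R/12}$. The covariance of the resulting Gaussian vector can be changed to $(c(y-y'))$ at negligible cost, because
$$\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\rm op}\le\|\Sigma-\Sigma'\|_{\rm op}^{1/2}$$
for positive semidefinite matrices. By (5), $u_0$ is negligible on $\mathcal Y^\circ$. We obtain a coupling under which, with probability $1-o(1)$,
$$\max_{\mathcal Y^\circ}|U-u_+-W|\le R^{-2n}.$$

Put $M=e^{aW-a^2/2}$ and $v=e^{au_+}-1$. Then
$$\mathbb EM=1,\qquad \mathrm{Cov}(M(y),M(y'))=e^{a^2c(y-y')}-1,\qquad 0\le v\le e^{O(\lambda)}=R^{o(1)}.$$
Since $\eta^n\sum_{\mathcal Y^\circ}M(1+v)$ has mean at most $R^{n+o(1)}$, the coupling gives
$$\sigma_RS=\eta^n\sum_{\mathcal Y^\circ}(M-1)+\eta^n\sum_{\mathcal Y^\circ}Mv+\Delta+o_P(1),\tag{10}$$
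where $\Delta$ is the contribution of $\mathcal Y\cap B_\rho$. Always $\Delta\ge-O(\rho^n)$. Under the null, (S2) fires with probability $o(1)$, and when it does not fire, $|\Delta|\lesssim\rho^ne^{a\lambda}=o(\sigma_R)$.

*Step 2: the noise.* Let $\Omega$ be the union of the cubes of side $\eta$ centered at the points of $\mathcal Y^\circ$. Since $\mathbb E|M(y)-M(y')|\lesssim|y-y'|$, the first term in (10) differs from $\int_\Omega(M-1)$ by $O_P(\eta R^n)=o_P(1)$. The variance of $\int_{B_R\setminus\Omega}(M-1)$ is at most $\Psi(a^2)|B_R\setminus\Omega|=o(R^n)$. Because $\sigma_R^2=\Psi(a^2)|B_R|$, (F2) gives
$$\sigma_R^{-1}\eta^n\sum_{\mathcal Y^\circ}(M-1)\Rightarrow\mathcal N(0,1).$$
Under the null $v=0$, so this proves the first claim.

*Step 3: the signal.* Let $\bar v=\eta^n\sum_{\mathcal Y^\circ}v$. By Lemma 9(i), for some $a'=a-o(1)$,
$$\bar v\ge\int_{\rho+1\le|y|\le R-\rho-1}\big(e^{a'(\mu_1*c)(y)}-1\big)\,dy.$$
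The same integrand has integral $O(\rho^ne^{O(\lambda)})=R^{o(1)}$ over $B_{\rho+1}$. Its integral outside $B_{R-\rho-1}$ is negligible, by the support and mass of $\mu_1$. Lemma 7 with $\nu=a'\mu_1$ therefore gives
$$\bar v\ge Aa'^2\|g_1\|^2-R^{o(1)}.$$
By (7), $\|g_1\|^2\ge(4\tau-o(1))\Lambda$. By (4), it follows that $\bar v/\sigma_R\ge\kappa_n\tau-o(1)$.

The second term in (10) has mean $\bar v$ and variance $O(\bar v\max v)$. This variance is $o(\bar v^2)$ because $\bar v\gtrsim R^{n/2}$. So the term equals $(1+o_P(1))\bar v$. Together with Step 2, this proves the second claim. □

### B.6 Theorem 1

*Proof.* Off a null set, $\mathbb R^{nT}$ splits into open connected regions on which $S$, $|V|^2$, $U(y)$, $|Y|^2$, $N$ and $|X_t|^2$ are analytic. On each region, each of these is either constant or has null level sets. Hence the decision of Algorithm 1 is almost everywhere continuous, and Lemma 6(i) applies.

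The level in (a) holds by the choice of $q_T$. Lemma 10 gives $q_T\to z_\epsilon$ and then (b). For (c), apply Proposition 4 with $\tau'>\tau$, choose a draw whose power is at most the average, and let $\tau'\downarrow\tau$. The proof of Proposition 4 below does not use (c). □

### B.7 Corollary 2

*Proof.* At a step where the parameters differ, consistency of $\tilde\theta$ and positive-definiteness of $I$ give $|X_t|\to\infty$ in probability. Thus (S5) fires with probability tending to one. Finally, $q_T<\infty$ for large $T$. □

### B.8 Corollary 3

*Proof.* In this family, $X_{1:T}$ follows the Gaussian model exactly for every $m$. For a given path and $b_t\equiv0$, it is a sufficient statistic. So both parts of Lemma 6 hold without a limit in $m$. The bound $\delta$ corresponds to the cap $r=\delta\sqrt{m/2}$. □

## C Proofs for Section 4

### C.1 Proposition 4

*Proof.* We have $\ell\asymp\sqrt R$, so $\rho\ll\ell\ll R$. The cubes are taken in a ball of radius $(1-o(1))R$, so
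$$K\sim|B_R|/\ell^n=4\tau\Lambda/a^2.$$
Every $y_i$ has norm between $\rho$ and $\min\{2r,R-6\rho\}$, and points drawn in different cubes are at least $2\rho$ apart. In particular, $\sqrt T\sum_iw_i$ is negligible, so (1) is a probability measure that respects the cap. Moreover,
$$\mu_1=a\sum_i\delta_{y_i},\qquad \mu_2=0,\qquad \|g_1\|^2=a^2K+o(1).$$

These scenarios are quiet. Indeed, $|\mathbb EV|\lesssim\sqrt T\sum_iw_i$ and $\mathbb EU(y)\le a\sum_ic(y-y_i)\lesssim1$. When $R=\bar R$, both $g_0$ and $g_1$ are negligible on the shell cells, and $\mathbb EN-\mathbb E_0N\lesssim\sqrt R\int_{\mathcal O}g_1$, which is negligible. Thus (7) gives $\mathcal E=(\tau+o(1))\Lambda$ uniformly.

By Lemma 6(ii), it remains to bound the power in the Gaussian model. Let $L$ be the likelihood ratio averaged over the draw, and put $\sigma=\kappa_n\tau$. Take independent draws $(y_i)$ and $(y_i')$, with densities $f$ and $f'$. By (2),
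$$\int\frac{ff'}\varphi=1+\frac{a^2}T\sum_{i,j}\big(c(y_i-y_j')-c(y_i)c(y_j')\big).$$
The terms $c(y_i-y'_j)$ with $i\ne j$ have negligible sum. Using $1+x\le e^x$ and independence across cubes,
$$\mathbb E_0L^2\le e^{o(1)}\prod_i\mathbb E\,e^{a^2c(y_i-y_i')}\le\exp\Big(o(1)+\frac{K\,\Psi(a^2)}{(\ell-2\rho)^n}\Big)=e^{\sigma^2+o(1)}.$$
The last step uses (4).

For $B\in(0,\infty]$, let $\chi_B(x)=\min\{e^{\sigma x-\sigma^2/2},B\}$. For finite $B$, this function is bounded, continuous and nondecreasing. Lemma 10 holds uniformly over the draw, so Fatou's lemma applied to tail probabilities gives
$$\liminf\mathbb E_0[L\,\chi_B(S^*)]\ge\mathbb E\chi_B(\xi+\sigma)=\mathbb E[\chi_\infty(\xi)\chi_B(\xi)].$$
Also $\mathbb E_0\chi_B(S^*)^2\to\mathbb E\chi_B(\xi)^2$ and $e^{\sigma^2}=\mathbb E\chi_\infty(\xi)^2$. Expanding the square, we obtain
$$\limsup\mathbb E_0\big(L-\chi_B(S^*)\big)^2\le\mathbb E\big(\chi_\infty(\xi)-\chi_B(\xi)\big)^2.$$
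The right side tends to zero as $B\to\infty$. Hence $L\Rightarrow e^{\sigma\xi-\sigma^2/2}$ under the null, and (F3) completes the proof. □

## D Proofs for Section 5

### D.1 Tailored tests

**Lemma 11.** Consider quiet scenarios with i.i.d. deviations and $\mathcal E/\Lambda\to\tau\in[0,\infty)$. In the Gaussian model, the best level-$\epsilon$ power from $T_0$ steps tends to $\Phi(2\sqrt{\tau/p}-z_\epsilon)$.

*Proof.* Lemma 9(ii) gives $T_0\,d_H^2(f,f^\circ)\to0$. The $T_0$-fold products of $f$ and $f^\circ$ are therefore $o(1)$ apart in total variation, and we may replace $f$ by $f^\circ$.

Put $\omega=f^\circ/\varphi-1$, so that $\int\omega\varphi=0$. By Lemma 9(iii), for every $\delta>0$,
$$T_0\int\omega^2\varphi=\frac{T_0}T\|g^\circ\|^2\to\frac{4\tau}p,\qquad T_0\int_{|\omega|>\delta}\omega^2\varphi\to0.$$
This is Lindeberg's condition. Under the null, it gives $\sum_{t\le T_0}\omega(X_t)\Rightarrow\mathcal N(0,4\tau/p)$. It also gives $\sum_{t\le T_0}\omega(X_t)^2\to4\tau/p$ and $\max_{t\le T_0}|\omega(X_t)|\to0$ in probability. Hence
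$$\sum_{t\le T_0}\log(1+\omega(X_t))\Rightarrow\mathcal N(-2\tau/p,\,4\tau/p),$$
and (F3) applies. □

### D.2 Theorem 5

*Proof.* Put $s=z_\epsilon+\Phi^{-1}(\beta)>0$, so that $p^*s^2/4=s/\kappa_n$.

(a) By shift-invariance and Lemma 6(ii), the best Gaussian power from $T_0$ steps has $\liminf$ at least $\beta$. Shift-invariance is needed only to set $b_t$ to zero.

Every subsequence has a further subsequence on which $\mathcal E/\Lambda\to\tau\in[0,\infty]$ and on which either all scenarios are quiet or none is. If none is quiet, or if $\tau=\infty$, the power of Algorithm 1 tends to one by Lemma 8 or Lemma 10. Otherwise, Lemma 11 gives $2\sqrt{\tau/p^*}\ge s$, which is equivalent to $\kappa_n\tau\ge s$. By Lemma 10, the $\liminf$ of the power is at least $\Phi(s-z_\epsilon)=\beta$.

(b) Since $p<p^*$, we can choose $\tau$ with $ps^2/4<\tau<s/\kappa_n$. By Proposition 4, there are draws of (1) against which the given tests have $\limsup$ power at most $\Phi(\kappa_n\tau-z_\epsilon)<\beta$.

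These scenarios are quiet. By Lemma 11, the Gaussian Neyman–Pearson test on $T_0$ steps has limiting power $\Phi(2\sqrt{\tau/p}-z_\epsilon)>\beta$. It thresholds a nonconstant analytic function of $X_{1:T_0}$, so it is almost everywhere continuous. By Lemma 6(i), it defines a shift-invariant level-$\epsilon$ test on the feeds with the same power. The sequence is therefore $p$-detectable. □
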